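\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{Submission Fees versus Central Planning in Risk-Taking Contests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a winner-take-all contest, $n$ agents privately stop i.i.d.\ Brownian motions with drift $\mu<0$ and volatility $\sigma$, absorbed at zero, and pay a flat fee to submit their output. The principal values the expected maximal output and sets the fee optimally, knowing the parameters. We compare the symmetric equilibrium with a planner who watches all the projects and runs, pauses and stops them at will. The contest loses less than $\gamma\sigma^2/(2|\mu|)$, where $\gamma$ is Euler's constant, and no smaller constant works for all $n$. It also keeps more than $7/9$ of the planner's value. A contest with $N$ agents beats a planner with $n$ agents for all parameter values if and only if $\log N+1/N\ge 1+1/2+\dots+1/n$, a threshold within one of $e^{\gamma}n$. Without a fee the threshold is exactly $2n$. If the planner cannot condition one project on the progress of another, the threshold with a fee falls to $n+\frac12\log n+O(1)$.
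\end{abstract}

\noindent\textbf{\textit{Keywords:}} Stochastic Contests, Submission Fees, Optimal Switching, Bulow--Klemperer Theorems\\
\textbf{\textit{JEL Classifications:}} C72; C73; D44; D81; D82

\section{Introduction}

An organization that needs one excellent result can pursue it in two ways. A drug company can keep several candidate molecules in house, review them every week, and shelve or revive each according to how the others are doing. A foundation can instead announce a prize, require an application, and wait. Studios face the same choice when they look for a script, as do cities when they look for a design. The first approach takes close monitoring and the authority to give orders. The second takes only a jury that can recognize the best entry.

This paper asks how much is given up by taking the second approach. We use the model of \cite{W}, who adds a submission fee to the contest of \cite{SS}. Each of $n$ agents privately stops a Brownian motion that is absorbed at zero, and then decides whether to pay to enter the result. Whitmeyer shows that a principal who values the expected maximal output wants a positive fee. With nonnegative drift she wants the largest fee available. With negative drift she faces a trade-off, since the fee encourages gambling and gambling destroys output on average. We study this last case, and we assume throughout that agents play the symmetric equilibrium and that the principal knows the parameters.

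Our benchmark is a planner who controls all $n$ projects. She sees everything that they have produced so far, may pause and resume them for free, and faces no incentive constraints. The contest has a single instrument, but it comes close. At the best fee it falls short of the planner by less than
\[
\gamma\,\frac{\sigma^2}{2|\mu|},\qquad \gamma=0.5772\ldots,
\]
whatever the number of agents and their starting value, and Euler's constant $\gamma$ is the best possible. In relative terms, the contest always keeps more than $7/9$ of the planner's value. The fee is essential for this second bound: without it, the share can be as low as about one half.

We then measure the shortfall in agents, in the manner of \cite{BK}. The table gives the smallest number of contestants who do at least as well as a planner with $n$ agents \textit{for every} negative drift, volatility and starting value.

\begin{center}
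\begin{tabular}{lll}
\hline
The planner can\dots & Fee & Contestants needed\\
\hline
impose one private stopping rule on everyone & optimal & $n$\\
impose a different private rule on each agent & optimal & $n+\frac12\log n+O(1)$\\
monitor and direct all the projects & optimal & within one of $e^{\gamma}n\approx1.78n$\\
monitor and direct all the projects & none & $2n$\\
\hline
\end{tabular}
\end{center}

Two observations make the comparison possible. First, at the right fee an agent's expected payoff from any output that she produces in equilibrium is proportional to the expected amount by which that output improves on her rivals' best. Private and social incentives then agree, so the whole loss comes from a lack of coordination. Second, the planner does best by running a high-jump competition. She raises a bar, makes every surviving project reach it or go bankrupt, and stops when one project is left. She thereby obtains the second highest of the $n$ all-time peaks. The main step is an identity that links the two resulting value functions and determines the shape of their difference.

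\subsection{Related Work}

The closest papers rank contests against one another. \cite{NZ} prove that winner-take-all maximizes the expected maximal output among rank-order prize schedules, building on the equilibrium analysis of \cite{FN}. \cite{W} proves that a positive fee does better still. \cite{KKR} study prize design when agents choose both effort and risk. These results do not say how far the best contest is from what the agents' technology allows, which is our question.

Planners appear in neighboring models. \cite{W26} characterizes the symmetric planner's solution when distributions are chosen at a convex cost. \cite{T} and \cite{OE} study efficiency in contests with costly independent draws. \cite{CK} find a reward rule in a dispersal game whose equilibrium is the best symmetric profile. Proposition \ref{prop:fee} below is a result of that kind, and it uses the same first-order logic.

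Our planner solves a switching problem of the type studied by \cite{MSV}. For Brownian motions on bounded intervals, with a concave reward paid when a single one survives, \cite{V} proves that it is optimal to run any process except a suitably defined leader. Proposition \ref{prop:planner} should be regarded as a version of his result. We give a short direct proof, which handles our unbounded state space and payoff and yields the law of the outcome. Our main contribution is the set of comparisons in Section \ref{sec:comp}.

\section{The Main Analysis}\label{sec:main}

There are $n\ge2$ agents. Agent $i$ privately observes
\[
X^i_t=x_0+\mu t+\sigma B^i_t,\qquad x_0>0,\quad \mu<0,\quad \sigma>0,
\]
where the $B^i$ are independent Brownian motions and $X^i$ is absorbed at $0$. She chooses a (possibly randomized) stopping time $\tau_i$ and then whether to submit her output at a cost $c$. The highest submission wins a prize of $1$, with ties broken fairly. The principal commits to a fee $c\in[0,1)$ and receives $\E[\max_iX^i_{\tau_i}]$. She places no value on the fees themselves. This is the model of \cite{W}, except that we put no further cap on $c$.

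We measure output in units of $\sigma^2/(2|\mu|)$. In these units $Y^i\coloneqq e^{X^i}-1$ is a nonnegative martingale that is eventually absorbed at $0$. Its initial value,
\[
\beta\coloneqq e^{x_0}-1\in(0,\infty),
\]
is the only parameter that matters besides $n$. In the original units $\beta=\exp\{2|\mu|x_0/\sigma^2\}-1$, so a small $\beta$ corresponds to a mild drift. We write $H_n\coloneqq1+\frac12+\dots+\frac1n$.

We take two facts from the literature.

\begin{remark}\label{rem:known}
A distribution $F$ on $[0,\infty)$ is \textit{feasible}, meaning that it is the law of some stopped output, if and only if
\begin{equation}\label{eq:feas}
\int(e^x-1)\,dF(x)=\int_0^\infty e^x\left(1-F(x)\right)dx\le\beta
\end{equation}
\citep[Lemma 2.1]{NZ}. The contest with fee $c$ has a unique symmetric equilibrium, whose output distribution is given, for $x\ge0$, by
\begin{equation}\label{eq:eq}
F(x)^{n-1}=\min\left\{1,\;c+\lambda(c)\,\frac{e^x-1}{\beta}\right\},\qquad
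\lambda(c)\coloneqq\frac{1-nc+(n-1)c^{n/(n-1)}}{n}.
\end{equation}
It satisfies \eqref{eq:feas} with equality, and every positive output is submitted \citep[Proposition 2.2]{W}.
\end{remark}

Let $V_n(\beta)$ be the principal's equilibrium payoff at the best fee, and let $V_n^0(\beta)$ be her payoff when $c=0$.

Consider the fee for which $\lambda(c)=\beta c$. Then $F(x)^{n-1}=ce^x$ on the support, and so
\[
F(x)^{n-1}-c=\int_0^xF(r)^{n-1}dr .
\]
The left side is an agent's payoff from submitting $x$. The right side is the expected amount by which $x$ raises the maximal output. This suggests the following result.

\begin{proposition}\label{prop:fee}
Let $q=q_n(\beta)$ be the unique solution in $(0,1)$ of
\begin{equation}\label{eq:q}
q^{1-n}+(n-1)q=n(1+\beta).
\end{equation}
The equilibrium distribution under the fee $c^*=q^{n-1}$ maximizes the expected maximum of $n$ i.i.d.\ draws among all feasible distributions. In particular, $c^*$ is an optimal fee. With $L\coloneqq-\log c^*$,
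\begin{equation}\label{eq:V}
V_n(\beta)=\int_0^L\left(1-e^{-nr/(n-1)}\right)dr=L-\frac{n-1}{n}\left(1-q^n\right).
\end{equation}
\end{proposition}

Thus second prizes, minimum standards, refunds and output-contingent payments are of no further use as long as outputs remain i.i.d. To do better, the principal must coordinate the agents.

We now give her full power to do so. Each project runs on its own clock. For $\mathbf t\in[0,\infty)^n$, let $\mathcal G_{\mathbf t}$ be the completed $\sigma$-field generated by an independent randomization device and the paths of the $X^i$ up to the times $t_i$. A \textit{plan} is a finite random vector $\tau=(\tau_1,\dots,\tau_n)$ such that $\{\tau\le\mathbf t\}\in\mathcal G_{\mathbf t}$ for every $\mathbf t$, where the inequality is coordinatewise. This is the usual notion of a multiparameter stopping point. It lets the planner switch among the projects on the basis of all the output produced so far. Her value is
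\[
\Pi_n(\beta)\coloneqq\sup_{\tau}\E\left[\max_iX^i_{\tau_i}\right].
\]

\begin{proposition}\label{prop:planner}
There is an optimal plan whose maximal output is the second highest of the peaks $\sup_tX^i_t$. Consequently,
\begin{equation}\label{eq:Pi}
\Pi_n(\beta)=\E\log\left(1+\frac{\beta}{U}\right),
\end{equation}
where $U$ is the second smallest of $n$ independent uniform variables on $[0,1]$, which has density $n(n-1)u(1-u)^{n-2}$.
\end{proposition}

The extreme cases follow from these formulas. As $\beta$ rises from $0$ to $\infty$, $q$ falls from $1$ to $0$, and $\beta c^*\to1/n$ by \eqref{eq:q}. Also, $-\log U$ is the second largest of $n$ standard exponential variables, so its mean is $H_n-1$. Hence both values vanish as $\beta\to0$, and
\begin{equation}\label{eq:lim}
V_n(\beta)-\log\beta\to\log n+\frac1n-1,\qquad
\Pi_n(\beta)-\log\beta\to H_n-1\qquad\text{as }\beta\to\infty.
\end{equation}

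\section{Comparative Performance}\label{sec:comp}

We maintain the assumptions of Section \ref{sec:main}, and all numbers of agents are at least two. The proofs are in Appendix \ref{app}.

The contest's value is known only through the root of \eqref{eq:q}, and the planner's is an integral of a different form. To compare them, we use a first-order linear differential equation solved by the planner's marginal value. The contest's marginal value solves the same equation up to an explicit error. For $0<\beta\le t$ and $q\in[0,1]$, define
\[
K(\beta,t)\coloneqq\frac{\beta(1+\beta)^{n-2}}{t^2(1+t)^{n-1}},\qquad
g(q)\coloneqq1+(N-n)\left(1-\frac{N-1}{N}q\right)-\frac{N}{1+q+\dots+q^{N-1}}.
\]

\begin{lemma}\label{lem:key}
For all $N,n\ge2$ and $\beta>0$,
\[
\Pi_n'(\beta)=n\int_\beta^\infty K(\beta,t)\,dt,\qquad
V_N'(\beta)-\Pi_n'(\beta)=N\int_\beta^\infty K(\beta,t)\,q_N(t)^{N-1}g\left(q_N(t)\right)dt.
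\]
Moreover, $g$ is strictly concave, $V_N'(0+)=N$ and $\Pi_n'(0+)=n$.
\end{lemma}

When $N=n$, the function $g$ is negative on $(0,1)$, and $q^{n-1}g(q)$ is bounded uniformly in $n$. This gives the cost of relying on the contest.

\begin{theorem}\label{thm:gap}
Let $n\ge2$.
\begin{enumerate}
\item The loss $\Pi_n(\beta)-V_n(\beta)$ increases strictly from $0$ to $H_{n-1}-\log n$ as $\beta$ goes from $0$ to $\infty$. In the original units it is therefore less than $\gamma\sigma^2/(2|\mu|)$, and $\gamma$ is the smallest constant for which this holds for all $n$ and $\beta$.
\item $V_n(\beta)>\frac79\,\Pi_n(\beta)$ for every $\beta$, and $V_n(\beta)/\Pi_n(\beta)\to1$ both as $\beta\to0$ and as $\beta\to\infty$. For large $n$, the constant $\frac79$ cannot be replaced by $0.81$.
\end{enumerate}
\end{theorem}

Next, suppose that the contest attracts more agents than the planner employs. Then $g$ changes sign once, which makes $V_N-\Pi_n$ single-peaked in $\beta$. A comparison over all parameter values thus reduces to a comparison at the two extremes.

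\begin{theorem}\label{thm:bk}
$V_N(\beta)\ge\Pi_n(\beta)$ for every $\beta>0$ if and only if
\begin{equation}\label{eq:crit}
\log N+\frac1N\ge H_n,
\end{equation}
and in that case the inequality is strict for every $\beta$. The smallest $N$ that satisfies \eqref{eq:crit} is $\lfloor e^\gamma n\rfloor$ or $\lceil e^\gamma n\rceil$.
\end{theorem}

For example, a planner with $10$ agents is always beaten by $18$ contestants, and a planner with $100$ by $178$. The binding case is a steep negative drift, where the optimal fee tends to zero. The fee does its work at the other extreme. When the drift is mild, a fee close to the prize makes it rare for two agents to finish with positive output, so little is wasted on losing entries. Without a fee, mild drift becomes the binding case.

\begin{proposition}\label{prop:nofee}
As $\beta\to0$, $V_n^0(\beta)/\Pi_n(\beta)\to n/(2n-1)$. Moreover, $V_N^0(\beta)\ge\Pi_n(\beta)$ for every $\beta>0$ if and only if $N\ge2n$.
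\end{proposition}

The planner has two advantages over the contest: she can give identical agents different tasks, and she can use one agent's progress to direct another. Our last result separates them. Let $A_n(\beta)$ be the supremum of the expected maximum of $n$ independent draws from feasible distributions $F_1,\dots,F_n$, which may differ. This bounds the payoff from any equilibrium, symmetric or not, of any mechanism in which agents learn nothing about their rivals' projects. In particular, it covers personalized fees and handicaps. Define
\[
\zeta_0\coloneqq1,\qquad \zeta_{k+1}\coloneqq\zeta_k\,e^{1/\zeta_k}.
\]

\begin{theorem}\label{thm:private}
If $N\ge\zeta_{n+1}$, then $V_N(\beta)\ge A_n(\beta)$ for every $\beta>0$. If $N<\zeta_{n-1}$, then $V_N(\beta)<A_n(\beta)$ for all large $\beta$. Both thresholds equal $n+\frac12\log n+O(1)$.
\end{theorem}

The lower bound comes from a division of labor in which one agent stops at once and the others aim at successively higher targets. No fixed number of extra contestants makes up for this for all $n$, but logarithmically many do. Making up for monitoring as well takes about $0.78n$ extra contestants.

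\section{Discussion}

With negative Brownian drift, a single prize and a well-chosen flat fee achieve the best expected maximum that i.i.d.\ play allows. The remaining loss is a cost of poor coordination, and we have found its worst case both in output and in contestants. Our guarantees also hold against weaker planners, such as one who cannot pause a project, although we do not claim that they are then sharp.

Two questions remain open. We have located the worst-case ratio $\inf_{n,\beta}V_n/\Pi_n$ only in the interval $[7/9,\,0.81)$. In addition, Proposition \ref{prop:fee} uses the fact that the derivative of the Brownian scale function is an affine function of the scale function itself. For other diffusions a flat fee need not be the best symmetric instrument, and we have not determined the corresponding constants.

\appendix

\section{Omitted Proofs}\label{app}

\subsection{Proposition \ref{prop:fee} Proof}

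\begin{proof}
The left side of \eqref{eq:q} has derivative $(n-1)(1-q^{-n})<0$ and falls from $\infty$ to $n$ on $(0,1)$. So $q$ exists, is unique, and is smooth and strictly decreasing in $\beta$. Multiplying \eqref{eq:q} by $q^{n-1}/n$ gives $\lambda(c^*)=\beta c^*$. By \eqref{eq:eq}, the equilibrium distribution $F_*$ satisfies $F_*(x)^{n-1}=\min\{1,c^*e^x\}$.

Let $F$ be feasible. Convexity of $u\mapsto u^n$ gives
\[
F^n-F_*^n\ \ge\ nF_*^{n-1}\left(F-F_*\right)\ \ge\ nc^*e^x\left(F-F_*\right).
\]
The second inequality is an equality for $x\le L$. It holds for $x>L$ because there $F\le F_*=1<c^*e^x$. Since $F_*$ satisfies \eqref{eq:feas} with equality, the right side has a nonnegative integral over $[0,\infty)$. Hence $\int_0^\infty(1-F^n)\,dx\le\int_0^\infty(1-F_*^n)\,dx$, and these integrals are the two expected maxima. Substituting $r=L-x$ in the second gives \eqref{eq:V}.
\end{proof}

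\subsection{Proposition \ref{prop:planner} Proof}

\begin{proof}
Let $M_i\coloneqq\sup_tY^i_t$, and let $M_{(1)}\ge M_{(2)}$ be the two largest of these. By the gambler's ruin formula, a process $Y^i$ started at $y$ reaches $[z,\infty)$ with probability $\min\{1,y/z\}$. So the variables $\beta/M_i$ are independent and uniform, and $M_{(2)}$ has the law of $\beta/U$.

\textit{Upper bound.} Fix a plan $\tau$ and $z>0$. Round each coordinate of $\tau$ up to a multiple of $2^{-k}$ to obtain $\tau^k$. For each grid point $\mathbf t$, the event $\{\tau^k=\mathbf t\}$ lies in $\mathcal G_{\mathbf t}$. By independence and the Markov property,
\[
z\,\P\left(M_{(1)}\ge z\mid\mathcal G_{\mathbf t}\right)\ \ge\ \max_i\,z\,\P\left(M_i\ge z\mid\mathcal G_{\mathbf t}\right)\ \ge\ \min\left\{\max_iY^i_{t_i},\,z\right\}.
\]
Integrate over $\{\tau^k=\mathbf t\}$, sum over $\mathbf t$, and let $k\to\infty$. Path continuity and bounded convergence yield
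\begin{equation}\label{eq:cap}
\E\min\left\{\max_iY^i_{\tau_i},\,z\right\}\le z\,\P\left(M_{(1)}\ge z\right).
\end{equation}
The right side equals $z$ for $z\le\beta$. For $z>\beta$ it equals $z[1-(1-\beta/z)^n]$, whose derivative is
\[
1-\left(1-\frac\beta z\right)^n-n\,\frac\beta z\left(1-\frac\beta z\right)^{n-1}=\P\left(M_{(2)}>z\right).
\]
So the right side of \eqref{eq:cap} is $\E\min\{M_{(2)},z\}$. Because $\log(1+y)=\int_0^\infty\min\{y,z\}(1+z)^{-2}dz$, we conclude that $\E[\max_iX^i_{\tau_i}]\le\E\log(1+M_{(2)})$.

\textit{Attainment.} Let $\tau_i$ be the first time that $Y^i$ hits $0$ or $\max_{j\ne i}M_j$. The peaks are almost surely distinct, so the project with the highest peak stops at $M_{(2)}$ and the others stop at $0$. Up to a null set, $\{\tau\le\mathbf t\}$ is the union over $i$ of the events
\[
\left\{Y^j_{t_j}=0\ \text{ and }\ \max_{r\le t_j}Y^j_r\le\max_{r\le t_i}Y^i_r\ \text{ for all }j\ne i\right\}.
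\]
Each of these lies in $\mathcal G_{\mathbf t}$, so $\tau$ is a plan.
\end{proof}

\subsection{Lemma \ref{lem:key} Proof}

\begin{proof}
\textit{The planner.} By \eqref{eq:Pi}, $\Pi_n'(\beta)=\E[1/(U+\beta)]$, which tends to $\E[1/U]=n$ as $\beta\to0$. Integrating by parts and then substituting $t=(u+\beta)/(1-u)$,
\[
\Pi_n'(\beta)=n(n-1)\int_0^1\frac{u(1-u)^{n-2}}{u+\beta}\,du
=n\beta\int_0^1\frac{(1-u)^{n-1}}{(u+\beta)^2}\,du
=n\int_\beta^\infty K(\beta,t)\,dt.
\]

\textit{The contest.} Write $q=q_N(t)$ and $f=V_N'(t)$. Differentiating \eqref{eq:q} and \eqref{eq:V} with respect to $q$,
\[
\frac{dt}{dq}=-\frac{N-1}{N}\,\frac{1-q^N}{q^N},\qquad
\frac{dV_N}{dq}=-(N-1)\,\frac{1-q^N}{q}.
\]
Therefore
\begin{equation}\label{eq:f}
f=Nq^{N-1},\qquad f'=-\frac{f^2}{1-q^N},
\end{equation}
and in particular $V_N'(0+)=N$. Put
\[
a\coloneqq1-\frac{N-1}{N}q,\qquad h\coloneqq\frac{N(1-q)}{1-q^N},
\]
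so that $g=1+(N-n)a-h$. Multiplying \eqref{eq:q} by $q^{N-1}$ gives
\[
(1+t)f=1+(N-1)q^N,\qquad tf=1-af=\left(1-q^N\right)-(1-q)f.
\]
These identities and \eqref{eq:f} imply
\[
-t(1+t)f'=\frac{tf\cdot(1+t)f}{1-q^N}
=(1+t)f-\frac{(1-q)\left(1+(N-1)q^N\right)}{1-q^N}\,f
=tf+(Na-h)f,
\]
where the last step uses that the fraction multiplying $f$ equals $h-(N-1)(1-q)=h+1-Na$. Hence
\[
\left(1+(n-1)t\right)f-t(1+t)f'=ntf+(1+Na-h)f=n+fg.
\]
Equivalently,
\[
\frac{d}{dt}\left\{\frac{f}{t(1+t)^{n-2}}\right\}=-\frac{n+fg}{t^2(1+t)^{n-1}}.
\]
Since $f$ and $g$ are bounded, we may integrate from $\beta$ to $\infty$ to get $V_N'(\beta)=\int_\beta^\infty K(\beta,t)(n+fg)\,dt$. Subtracting the formula for $\Pi_n'$ gives the second identity.

\textit{Concavity.} The function $a$ is affine in $q$, and on $(0,1)$
\begin{align*}
h''(q)&=\frac{N^2q^{N-2}}{(1-q^N)^3}\left[(N-1)\left(1-q^{N+1}\right)-(N+1)\left(q-q^N\right)\right]\\
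&=\frac{N^2q^{N-2}(1-q)}{(1-q^N)^3}\sum_{k=1}^{N-1}\left(1-q^k\right)\left(1-q^{N-k}\right)>0.\qedhere
\end{align*}
\end{proof}

\subsection{Theorem \ref{thm:gap} Proof}

\begin{proof}
Take $N=n$ in Lemma \ref{lem:key}. Then
\begin{equation}\label{eq:eps}
\Pi_n'(\beta)-V_n'(\beta)=n\int_\beta^\infty K(\beta,t)\,\varepsilon\left(q_n(t)\right)dt,\qquad
\varepsilon(q)\coloneqq\frac{nq^{n-1}}{1+q+\dots+q^{n-1}}-q^{n-1}.
\end{equation}

\textit{Part 1.} Since $\varepsilon>0$ on $(0,1)$, the loss is strictly increasing. It starts at $0$, and by \eqref{eq:lim} it tends to $H_n-1/n-\log n=H_{n-1}-\log n$. This sequence increases to $\gamma$.

\textit{Part 2.} We show that $\varepsilon<2/9$ on $(0,1)$. Write $c=q^{n-1}$. The average of a convex function over the points $0,\frac1{n-1},\dots,1$ is at least its integral over $[0,1]$. Indeed, that average is a convex combination of the trapezoid sums with $n-1$ panels and with one panel. Applied to $r\mapsto c^{-r}$, this gives
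\[
\frac1n\sum_{k=0}^{n-1}q^{-k}\ge\frac{1-c}{c\log(1/c)},\qquad\text{so}\qquad
\varepsilon(q)\le\frac{c\log(1/c)}{1-c}-c.
\]
The last expression is below $2/9$ if and only if
\[
\phi(c)\coloneqq(1-c)\left(1+\frac{2}{9c}\right)+\log c>0.
\]
Now $\phi'(c)=-(c-\frac13)(c-\frac23)/c^2$, so $\phi$ decreases on $(0,\frac13)$, increases on $(\frac13,\frac23)$ and decreases on $(\frac23,1)$. Since $\phi(\frac13)=\frac{10}9-\log3>0$ and $\phi(1)=0$, it is positive on $(0,1)$.

By \eqref{eq:eps} and the formula for $\Pi_n'$, we get $\Pi_n'-V_n'<\frac29\Pi_n'$. Integrating from $0$ gives $V_n>\frac79\Pi_n$. The two limits of the ratio follow from $V_n'(0+)=\Pi_n'(0+)=n$ and from \eqref{eq:lim}.

Finally, take $\beta=1/n$. Then \eqref{eq:q} reads $e^L=2+(n-1)(1-e^{-L/(n-1)})\le2+L$, which forces $L<1.15$ because $e^{1.15}>3.15$. By \eqref{eq:V},
\[
\limsup_{n\to\infty}V_n(1/n)\le0.15+e^{-1.15}<0.467.
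\]
The density of $nU$ converges pointwise to $re^{-r}$. By Fatou's lemma,
\[
\liminf_{n\to\infty}\Pi_n(1/n)\ge\int_0^\infty re^{-r}\left[\log(1+r)-\log r\right]dr=1-(1-\gamma)=\gamma.
\]
The claim follows because $0.467<0.81\gamma$.
\end{proof}

\subsection{Theorem \ref{thm:bk} Proof}

\begin{proof}
Let $D\coloneqq V_N-\Pi_n$. Then $D(0+)=0$, and $D(\infty)=\log N+1/N-H_n$ by \eqref{eq:lim}. So \eqref{eq:crit} is necessary.

Suppose that \eqref{eq:crit} holds. The map $r\mapsto\log r+1/r$ increases on $[1,\infty)$ and $\log n<H_{n-1}$, so $N>n$. Hence
\[
g(0)=1-n<0<\frac{N-n}{N}=g(1).
\]
Because $g$ is concave and $q_N$ falls from $1$ to $0$, there is a $t_0>0$ such that $g(q_N(t))$ is positive for $t<t_0$ and negative for $t>t_0$. By Lemma \ref{lem:key},
\[
\frac{D'(\beta)}{\beta(1+\beta)^{n-2}}=\int_\beta^\infty\frac{Nq_N(t)^{N-1}g(q_N(t))}{t^2(1+t)^{n-1}}\,dt
\]
is strictly decreasing on $(0,t_0]$ and negative on $[t_0,\infty)$. As $D'(0+)=N-n>0$, the function $D$ first strictly increases and then strictly decreases. Its limits at both ends are nonnegative, so $D>0$ on $(0,\infty)$.

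To locate the threshold, we use the standard bounds $\log(n+\frac12)+\gamma<H_n<\log n+\gamma+\frac1{2n}$. If $N\ge e^\gamma n$, then
\[
\log N+\frac1N\ge\log n+\gamma+\frac{e^{-\gamma}}{n}>H_n,
\]
since $e^{-\gamma}>\frac12$. If $2\le N\le e^\gamma n-1$, then \eqref{eq:crit} fails, because
\[
Ne^{1/N}\le N+1+\frac1N\le e^\gamma n+\frac12<e^\gamma\left(n+\frac12\right)<e^{H_n}.\qedhere
\]
\end{proof}

\subsection{Proposition \ref{prop:nofee} Proof}

\begin{proof}
By \eqref{eq:eq} with $c=0$, we have $V_N^0(\beta)=\E\log(1+\beta W)$, where $\P(W\le y)=(y/N)^{N/(N-1)}$ on $[0,N]$. Thus
\[
\E W=\frac{N^2}{2N-1},\qquad \E\log W=\log N+\frac1N-1.
\]
As $\beta\to0$, $V_N^0/\Pi_n\to N^2/(n(2N-1))$. For $N=n$ this is the stated limit. It is increasing in $N$ and is below $1$ at $N=2n-1$, so $N\ge2n$ is necessary.

For sufficiency we use a sign-change argument in the style of \cite{K}. Let $N\ge2n$ and $\Delta(y)\coloneqq\P(1/U\le y)-\P(W\le y)$. Since $2n>e^\gamma n$, condition \eqref{eq:crit} holds, and so
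\[
\int_0^\infty\Delta(y)\,dy=\E W-n>0,\qquad
\int_0^\infty\frac{\Delta(y)}{y}\,dy=\log N+\frac1N-H_n\ge0.
\]
The set $\{\Delta>0\}$ is therefore nonempty, and it lies in $(1,N)$. The density of $-\log U$ is proportional to $e^{-2r}(1-e^{-r})^{n-2}$ on $(0,\infty)$, which is log-concave. A log-concave density has a log-concave distribution function \citep{BB}. So on $(1,N)$, $\log\P(1/U\le y)$ is concave in $\log y$, while $\log\P(W\le y)$ is affine in $\log y$. Hence $\{\Delta>0\}$ is an interval $(y_1,y_2)$, and $\Delta(y)(y-y_1)(y_2-y)\ge0$ for all $y>0$.

With $t=1/\beta$, multiply the identity
\[
\frac{(t+y_1)(t+y_2)}{t+y}=t+\frac{y_1y_2}{y}+\frac{t(y-y_1)(y_2-y)}{y(t+y)}
\]
by $\Delta(y)$ and integrate. The first term on the right contributes a positive amount and the other two contribute nonnegative amounts. Therefore
\[
V_N^0(\beta)-\Pi_n(\beta)=\int_0^\infty\frac{\Delta(y)}{t+y}\,dy>0.\qedhere
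\]
\end{proof}

\subsection{Theorem \ref{thm:private} Proof}

\begin{proof}
For $v>0$, let $b=b(v)>0$ solve $b-1+e^{-b}=v$. Then $v<b<v+1$ and $b'=1/(1-e^{-b})$, so $b$ is increasing and concave. The inequality $1+x-b\le e^{x-b}$ is equivalent to $x-v\le e^{-b}(e^x-1)$, with equality at $x=b$. Hence, for $v\ge x_0$,
\[
T(v)\coloneqq\max_{x\ge x_0}\left\{v+\frac{\beta}{e^x-1}(x-v)\right\}=v+\beta e^{-b(v)}.
\]
The map $T$ is nondecreasing because $\beta/(e^x-1)\le1$ for $x\ge x_0$. Put $R_1\coloneqq x_0$ and $R_{k+1}\coloneqq T(R_k)$.

\textit{Step 1: $R_n\le A_n\le R_{n+1}$.} Let agent $1$ stop at once, and let agent $k+1$ run until she hits $b(R_k)$ or $0$. The targets exceed $x_0$ and increase with $k$. By induction, the expected maximum of the first $k$ outputs is $R_k$. This proves the lower bound.

For the upper bound, round outputs down to finite grids. By monotone convergence it suffices to treat distributions on one such grid. The feasible ones form a simplex cut by one half-space, whose extreme points have at most two atoms. The objective is linear in each $F_i$, so we may assume that every $F_i$ has at most two atoms. By \eqref{eq:feas}, at most one of them exceeds $x_0$.

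Now replace all outputs of at most $x_0$ by $0$, and add an agent who stops at once. This does not lower the maximum. Each original agent who still matters has a single target $x>x_0$, which she reaches with some probability $p\le\beta/(e^x-1)$. Start from the added agent and bring in the others in increasing order of their targets. Each changes the expected maximum from some $v\in[x_0,x]$ to $v+p(x-v)\le T(v)$. Since $T$ is nondecreasing, the final value is at most $R_{n+1}$.

\textit{Step 2: sufficiency.} Let $m(v)\coloneqq e^{b(v)}-1-b(v)$, so that $m(0+)=0$ and $m'(v)=e^{b(v)}$. In the contest with $N$ agents, \eqref{eq:V} gives $V_N\ge L-1+e^{-L}$, that is, $b(V_N)\ge L$. By \eqref{eq:f}, the derivative of $m(V_N)$ in $\beta$ is $Ne^{b(V_N)-L}\ge N$. Therefore
\[
m(V_N)\ge N\beta.
\]

Next, let $z_k\coloneqq m(R_k)/\beta$, which increases with $k$. Integrating $e^v<m'(v)<e^{v+1}$ over $(0,x_0)$ gives $1<z_1<e=\zeta_1$. Write $b=b(R_k)$ and $\delta=\beta e^{-b}=R_{k+1}-R_k$. For $r\in[0,1]$, concavity yields
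\[
b(R_k+r\delta)\le b+\frac{r\beta}{e^b-1}\le b+\frac{r}{z_k}.
\]
It follows that
\[
z_{k+1}=z_k+\frac\delta\beta\int_0^1e^{b(R_k+r\delta)}dr\le z_k+\int_0^1e^{r/z_k}dr=z_ke^{1/z_k}.
\]
The map $z\mapsto ze^{1/z}$ is strictly increasing on $[1,\infty)$, so $z_k\le\zeta_k$ for all $k\ge1$. If $N\ge\zeta_{n+1}$, then $m(V_N)\ge N\beta\ge m(R_{n+1})$, and hence $V_N\ge R_{n+1}\ge A_n$.

\textit{Step 3: necessity.} We claim that $R_k-\log\beta\to\log\zeta_k-1$ as $\beta\to\infty$. This holds for $k=1$ because $R_1=\log(1+\beta)$. If it holds for $k$, then $b(R_k)-R_k\to1$, so $\beta e^{-b(R_k)}\to1/\zeta_k$, and it holds for $k+1$. Together with \eqref{eq:lim}, this gives
\[
V_N-R_n\to\log\left(Ne^{1/N}\right)-\log\left(\zeta_{n-1}e^{1/\zeta_{n-1}}\right).
\]
The limit is negative when $N<\zeta_{n-1}$. In that case $V_N<R_n\le A_n$ for all large $\beta$.

\textit{Step 4: asymptotics.} We have $\zeta_k\ge k+1$ and
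\[
\zeta_{k+1}-\zeta_k=1+\frac1{2\zeta_k}+O\left(\zeta_k^{-2}\right).
\]
Summing once gives $\zeta_k=k+O(\log k)$, so $1/\zeta_k=1/k+O(k^{-2}\log k)$. Summing again gives $\zeta_k=k+\frac12\log k+O(1)$.
\end{proof}

\end{document}
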